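# The cost of curing policies with few levels for epidemic spreading over a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest way to suppress a susceptible–infected–susceptible epidemic on a network may require a different curing rate at every node, whereas a practical policy offers only a few. We determine the worst-case cost of this restriction in the first-order mean-field model, for networks with $N$ nodes. First, we show that a fixed number $L$ of rates raises the cost by a factor $\Theta(N^{1/(L+1)})$ on unweighted networks, and $\Theta(N^{1/L})$ on weighted ones. Then, we ask how many rates bring the cost within a factor $1+\varepsilon$ of the optimum. The answer is $\Theta(\varepsilon^{-1}\log N)$ if the rate must be constant on each community of an equitable partition. Without that requirement it is $\Theta(\varepsilon^{-3/4}\log N)$ for weighted networks, directed or not, and $\Theta(\varepsilon^{-1/2}\log N)$ for unweighted networks. Lastly, for unweighted networks with degrees at most $D$ and $(\ln D)/L\to h$, we prove that the worst-case factor tends to $\sinh(h)/h$, against $(e^h-1)/h$ for community policies.

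*Keywords:* heterogeneous SIS model, multi-level curing, equitable partitions, graph spectra, graph orientations.

## 1. Introduction

A planner who wants to eradicate an infection can speed up the recovery of selected individuals, at a cost. The right treatment for an individual depends on his or her position in the contact network. A health service, however, runs a small number of treatment programmes, so it matters how much is lost by offering only a few.

Unrestricted allocation is well understood. Borgs et al. [1] analyse the contact process with curing rates proportional to the degrees. For the $N$-intertwined mean-field approximation [2], Van Mieghem and Omic [3] show that these rates lie on the critical surface, and that no critical vector has a smaller sum. Preciado et al. [4] allocate vaccines by convex programming and also treat all-or-nothing vaccination. Mai et al. [5] give a distributed algorithm for the cheapest curing rates. Ma et al. [6] and Ofir et al. [7] reduce the problem with linear costs to matrix balancing.

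Our starting point is the work of Ottaviano, De Pellegrini, Bonaccorsi and Van Mieghem [8]. They study policies that are constant on the cells of an equitable partition, and a *two-level* problem in which two rates are optimized for two given classes of nodes. They show that, on a star with $k$ leaves, two levels are cheaper than one by a factor of order $\sqrt k$. In their experiments on interconnected stars, two levels come close to the unrestricted optimum. This raises the question studied here: *how many levels does an arbitrary network need, and does treating each community uniformly change the answer?*

### 1.1 Outline and main results

We let the planner choose both the $L$ rates and the nodes that receive each of them. With equal cost coefficients, the worst cases have the following orders of magnitude. Every entry is both an upper and a lower bound.

| Setting | Cost ratio for fixed $L$ | Levels needed for ratio $1+\varepsilon$ |
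|---|---|---|
| Weighted networks | $N^{1/L}$ | $\varepsilon^{-3/4}\log N$ |
| Unweighted networks | $N^{1/(L+1)}$ | $\varepsilon^{-1/2}\log N$ |
| Unweighted networks, community policies | $N^{1/(L+1)}$ | $\varepsilon^{-1}\log N$ |

In particular, the worst loss of the best two-level policy on an unweighted network has order $N^{1/3}$.

Rounding the optimal rates upwards gives only $N^{1/L}$ and $\varepsilon^{-1}\log N$. The improvements come from rounding some rates *downwards* and letting the neighbours compensate. The last two rows show that this can require different treatments within a community, even though the unrestricted optimum is constant on communities.

Section 2 recalls the model and states the problem. Section 3 treats a fixed number of levels, and Section 4 treats near-optimal policies on weighted networks. Section 5 deals with unweighted networks and equitable partitions, and computes the exact limiting ratios. Three longer proofs and two examples are in the Appendix.

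## 2. The epidemic network model

### 2.1 Heterogeneous SIS mean-field model

Consider $N\ge2$ nodes. Node $j$ infects node $i$ at rate $\beta_{ij}\ge0$, with $\beta_{ii}=0$, and node $i$ recovers at rate $\delta_i$. The mean-field infection probabilities satisfy
$$\frac{dp_i}{dt}=(1-p_i)\sum_j\beta_{ij}p_j-\delta_ip_i .$$

A *weighted network* is any such system whose matrix $A=(\beta_{ij})$ is irreducible; it may be directed. In an *unweighted network*, $A$ is the adjacency matrix of a connected simple undirected graph, with degrees $d_i$.

A policy $\Delta=(\delta_1,\dots,\delta_N)$ is *feasible* if $r(A-\operatorname{diag}\Delta)\le0$, where $r$ is the largest real part of an eigenvalue. This is exactly the condition for extinction from every initial state [9, Thm. 3.1]. By the Perron–Frobenius theorem, it holds if and only if there is a vector $x>0$ with
$$\delta_ix_i\ \ge\ \sum_j\beta_{ij}x_j\qquad\text{for all } i \tag{1}$$
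(see [7, Lemma 1]). Thus feasible rates are positive, and raising them preserves feasibility.

If $A$ is symmetric, feasibility means that $\operatorname{diag}\Delta-A$ is positive semidefinite, a property inherited by subgraphs. This gives the following necessary conditions.

- **(N1)** An edge $ij$ of weight $w$ has $\delta_i\delta_j\ge w^2$.
- **(N2)** If an unweighted $K_{a,b}$ has rates at most $\delta$ on one side and at most $\delta'$ on the other, then $\delta\delta'\ge ab$.
- **(N3)** An unweighted clique has $\sum_i1/(\delta_i+1)\le1$ (cf. [3]).
- **(N4)** If an unweighted $d$-regular subgraph has a common rate $\delta$, then $\delta\ge d$.

For (N3), evaluate the quadratic form at $z_i=1/(\delta_i+1)$. For the others, use vectors that are constant on each side or on the whole subgraph.

### 2.2 The $L$-level curing problem

The cost of a policy is $U(\Delta)=\sum_ic_i\delta_i$, with $c_i>0$, and $U^*$ is the least cost of a feasible policy. We use the following known result.

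**Theorem 2.1** ([7, Thms. 2 and 3]; see also [6]). *There is a vector $x>0$ such that, for every $i$, the $i$-th row and the $i$-th column of $W=(c_i\beta_{ij}x_j/x_i)$ have the same sum. The unique optimal policy $\Delta^*$ is $\delta_i^*=\sum_j\beta_{ij}x_j/x_i$.*

Except in Section 4.1, we take $c_i=1$. For symmetric $A$ we then have $W=A$ and $\delta_i^*=\sum_j\beta_{ij}$, so $U^*$ is twice the total edge weight.

The *levels* of a policy are its distinct rates.

**Problem 2.2 ($L$-level curing).** Find $\Delta$ which solves
$$\begin{aligned}&\text{minimize}&&U(\Delta)\\&\text{subject to}&&r(A-\operatorname{diag}\Delta)\le0,\qquad |\{\delta_1,\dots,\delta_N\}|\le L .\end{aligned}$$

Let $U_L$ be the optimal value. A partition $\pi$ of an unweighted network is *equitable* if, for any two cells, possibly equal, all nodes of the first have the same number of neighbours in the second. A *community policy* is constant on each cell, and $U_L^\pi\ge U_L$ is the value of Problem 2.2 over community policies. Degrees are constant on cells, so $\Delta^*$ is a community policy.

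Over networks with at most $N$ nodes, we define:

- $\Pi_w(N,L)$, the supremum of $U_L/U^*$ over weighted networks;
- $\Pi_u(N,L)$, the same supremum over unweighted networks;
- $\Pi_c(N,L)$, the supremum of $U_L^\pi/U^*$ over unweighted networks and their equitable partitions.

Let $L_w(N,\varepsilon)$, $L_u(N,\varepsilon)$ and $L_c(N,\varepsilon)$ be the least $L$ for which the corresponding supremum is at most $1+\varepsilon$.

*Existing results.* On an unweighted network, $U_1/U^*$ is the spectral radius divided by the average degree. Hence $\Pi_u(N,1)=\Theta(\sqrt N)$, by the classical bound $\lambda_1\le\sqrt{2|E|}$ and the star example of [8]. The algorithm of [8] finds the best two rates for prescribed classes, and [4] assigns two prescribed treatments to the nodes. We know of no earlier determination of the worst-case ratio for any $L\ge2$, or of the number of levels needed for a given accuracy.

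## 3. Curing policies with a fixed number of levels

The implied constants in this section depend only on $L$. The hardest step is the following construction, proved in Section 7.1.

**Proposition 3.1.** *For fixed $L$ and every sufficiently large integer $p$, there is an unweighted network with $O(2^{(L+1)p})$ nodes and $U_L/U^*=\Omega(2^p)$.*

**Theorem 3.2 (Fixed number of levels).** *Every weighted network has $U_L\le2N^{1/L}U^*$. Every unweighted network with average degree $\bar d$ and equitable partition $\pi$ has $U_L^\pi\le3(N/\bar d)^{1/(L+1)}U^*$. For fixed $L$,*
$$\Pi_w(N,L)=\Theta(N^{1/L}),\qquad \Pi_u(N,L)=\Theta(N^{1/(L+1)}),\qquad \Pi_c(N,L)=\Theta(N^{1/(L+1)}).$$

*Proof.* In both cases put $\bar d=U^*/N$. For $R>1$, rounding a number $y\le\bar dR^L$ upwards into $\{\bar dR,\dots,\bar dR^L\}$ gives at most $R(\bar d+y)$. Take $R=N^{1/L}$ and round each $\delta_i^*\le U^*=\bar dR^L$. This proves the first bound.

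For an unweighted network take $R=(N/\bar d)^{1/(L+1)}$ and $T=\bar dR^L$, so that $U^*/T=\bar dR$. Let $x_i=\max(1,d_i/T)$. Since $x_j\le1+d_j/T$,
$$\frac1{x_i}\sum_{j\sim i}x_j\le\frac{d_i+U^*/T}{x_i}\le\min(d_i,T)+\bar dR .$$
Round $\min(d_i,T)$ as above and add $\bar dR$. By (1) this gives a feasible policy, with at most $L$ levels and cost at most $3RU^*$. It depends only on the degrees, so it is a community policy. As $\bar d\ge1$ and $\Pi_u\le\Pi_c$, Proposition 3.1 completes the unweighted case.

For the weighted lower bound, let $R\ge2$ be an integer. For each $k=0,\dots,L$, take $R^{L-k}$ disjoint edges of weight $R^k$. Join all of them into a path by further edges of total weight $1$. The network has at most $4R^L$ nodes, and $U^*=2(L+1)R^L+2$.

Given a feasible policy with at most $L$ levels, one of the $L+1$ intervals $[R^k,R^{k+1})$ contains no level. By (N1), each of the $R^{L-k}$ corresponding edges has an endpoint of rate at least $R^{k+1}$. Hence $U_L\ge R^{L+1}$. ∎

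## 4. Near-optimal curing policies for arbitrary weighted networks

From now on, implied constants are absolute unless stated otherwise.

### 4.1 Construction of the policy

Here the cost coefficients are arbitrary. With $W$ as in Theorem 2.1, let $(\omega_{ij})=(W+W^T)/2$. This symmetric matrix has zero diagonal and row sums $c_i\delta_i^*$. Put $s_{ij}=\omega_{ij}/(c_i\delta_i^*)$, so that $\sum_js_{ij}=1$.

The next lemma says that curing effort can be moved along the edges at a cost of second order. It uses the standard splitting of a quadratic form into $2\times2$ blocks [10].

**Lemma 4.1 (Transfer).** *Let $\theta_{ij}=-\theta_{ji}$ and $|\theta_{ij}|\le t<1$. Put $\ell_i=\delta_i^*(1+\sum_js_{ij}\theta_{ij})$. Then $U(\ell)=U^*$, and the policy $\ell/\sqrt{1-t^2}$ is feasible.*

*Proof.* We have $c_i\ell_i=\sum_j\omega_{ij}(1+\theta_{ij})$, so $U(\ell)=U^*$ by antisymmetry. For every real vector $z$,
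$$\sum_ic_i\ell_iz_i^2=\sum_{i<j}\omega_{ij}\big[(1+\theta_{ij})z_i^2+(1-\theta_{ij})z_j^2\big]\ \ge\ \sqrt{1-t^2}\;z^TWz .$$
Let $\Delta=\ell/\sqrt{1-t^2}$, and let $v>0$ be an eigenvector of $A-\operatorname{diag}\Delta$ for the eigenvalue $r=r(A-\operatorname{diag}\Delta)$. Put $z_i=v_i/x_i$, with $x$ as in Theorem 2.1. Multiplying the $i$-th eigenvalue equation by $c_iz_i/x_i$ and summing gives
$$r\sum_ic_iz_i^2=z^TWz-\sum_ic_i\delta_iz_i^2\le0.\qquad∎$$

We combine two sets of levels, one evenly spaced and one made of short dense clusters. The pattern is that of the classical additive bases of order two [11].

**Theorem 4.2 (Sufficiency).** *Let $\kappa=\sum_ic_i/\min_ic_i$ and $0<\varepsilon\le1$. Every weighted network has a feasible policy of cost at most $(1+\varepsilon)U^*$ with $O(\varepsilon^{-3/4}\log\kappa)$ levels.*

*Proof.* If $\varepsilon^{-3/4}\ge N$, use $\Delta^*$. Otherwise $\varepsilon>\kappa^{-4/3}$, because $\kappa\ge N$. Put $\eta=\varepsilon^{1/4}/3$.

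Let $(X,Y)$ be a cut of maximum $\omega$-weight. Let $q_i$ be the sum of $s_{ij}$ over the nodes $j$ on the side opposite to $i$. Moving $i$ across cannot increase the cut, so $q_i\ge1/2$.

We shall choose numbers $\phi_i\in[0,4\eta^2]$ and apply Lemma 4.1 with $t=4\eta^2$, taking $\theta_{ij}=\phi_i-\phi_j$ across the cut and $\theta_{ij}=0$ elsewhere. Thus
$$\ell_i=\delta_i^*\Big(1+q_i\phi_i-\sum_{j\text{ opposite to }i}s_{ij}\phi_j\Big).$$

*Step 1.* For $i\in X$, as $\phi_i$ ranges over $[0,4\eta^2]$, the number $1+q_i\phi_i$ covers $[1,1+2\eta^2]$. Choose $\phi_i$ so that $m_i=\delta_i^*(1+q_i\phi_i)$ is an integer power of $1+2\eta^2$.

*Step 2.* For $j\in Y$, let $b_j=1-\sum_{i\in X}s_{ji}\phi_i\in(0,1]$. As $\phi_j$ ranges over $[0,4\eta^3]$, the number $b_j+q_j\phi_j$ covers $[b_j,(1+2\eta^3)b_j]$. Choose $\phi_j$ in this range so that $\ell_j$ is an integer power of $1+2\eta^3$.

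*Step 3.* For $i\in X$ we now have $(1-4\eta^3)m_i\le\ell_i\le m_i$. Round $\ell_i$ up to the nearest number $(1-k\eta^4)m_i$, with $k$ an integer and $0\le k\le4/\eta$. The increase is at most $\eta^4m_i\le2\eta^4\ell_i$.

Finally, raise every value smaller than $\lambda=\eta^4U^*/\sum_ic_i$ to $\lambda$. The resulting vector costs at most $(1+3\eta^4)U^*$. Its entries therefore lie in $[\lambda,\,2U^*/\min_ic_i]$, an interval whose endpoints have ratio $2\kappa/\eta^4=\kappa^{O(1)}$.

Apart from $\lambda$, the nodes of $Y$ use $O(\eta^{-3}\log\kappa)$ values. The nodes of $X$ use $O(\eta^{-2}\log\kappa)$ clusters, each with $O(1/\eta)$ values. Dividing by $\sqrt{1-16\eta^4}$ preserves the number of levels and gives a feasible policy. Its cost is at most
$$(1+3\eta^4)(1+16\eta^4)U^*\le(1+81\eta^4)U^*=(1+\varepsilon)U^*.\qquad∎$$

### 4.2 Optimality of the exponent

We return to $c_i=1$, so that $\kappa=N$.

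**Theorem 4.3 (Weighted networks).** *For large $N$ and $N^{-1/8}\le\varepsilon\le1$, we have $L_w(N,\varepsilon)=\Theta(\varepsilon^{-3/4}\log N)$. The lower bound holds already for undirected weighted paths.*

*Proof.* Only the lower bound remains. Let $T=\frac12\ln N$, and call the multiples of $9\varepsilon$ in $[0,T]$ *types*. There are $n\ge T/(9\varepsilon)$ types. For each type $t$ take $\lceil e^{T-t}\rceil$ disjoint edges of weight $e^t$. For large $N$ this matching has at most $N$ nodes.

Let $U_0\le4ne^T$ be twice its total weight. Join its edges into a path, with additional weights so small that $(1+\varepsilon)U^*\le(1+2\varepsilon)U_0$.

Consider a feasible policy with $L$ levels and cost at most $(1+\varepsilon)U^*$. By (N1), a matching edge $ij$ of type $t$ has nonnegative *excess* $\delta_i+\delta_j-2e^t$. The excesses sum to at most $8\varepsilon ne^T$. Call $t$ *good* if some edge of type $t$ has excess at most $16\varepsilon e^t$. Any other type contributes more than $16\varepsilon e^T$, so at least $n/2$ types are good.

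Let $e^{t+a}$ and $e^{t+b}$ be the rates on such an edge. Then
$$a+b\ge0,\qquad e^{(a+b)/2}\cosh\frac{a-b}2\le1+8\varepsilon .$$
Hence $0\le(a+b)/2\le8\varepsilon$ and $|a-b|/2\le4\sqrt\varepsilon$. The first estimate shows that different good types use different pairs of levels. The two estimates together give $|a|,|b|\le12\sqrt\varepsilon$.

Partition the real line into intervals $I$ of length $\sqrt\varepsilon$. Let $g_I\le2\varepsilon^{-1/2}$ be the number of good types in $I$. Let $L_I$ be the number of levels whose logarithm is within $12\sqrt\varepsilon$ of $I$. Counting pairs gives $L_I^2\ge g_I$, so $L_I\ge\varepsilon^{1/4}g_I/\sqrt2$. Each level is counted for at most $26$ intervals. Therefore
$$26L\ \ge\ \frac{\varepsilon^{1/4}}{\sqrt2}\cdot\frac n2=\Omega(\varepsilon^{-3/4}\log N).\qquad∎$$

## 5. Unweighted networks and equitable partitions

### 5.1 A policy obtained from an orientation

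On an unweighted network we can transfer the same amount along every edge, and choose only its direction. The tool is an orientation analogue of a theorem of Addario-Berry, Dalal and Reed on degree-constrained subgraphs [12]. Its proof, in Section 7.2, adapts their exchange argument.

**Lemma 5.1 (Orientation).** *For each node of a simple graph, let $a_i^-\le d_i/2\le a_i^+$ be integers with $a_i^+-a_i^-\le d_i/4+1$. There is an orientation in which every out-degree $o_i$ is within $1$ of $a_i^-$ or of $a_i^+$.*

**Theorem 5.2 (Unweighted networks).** *Let $q\ge1$ be an integer. Every unweighted network with degrees at most $D$ has a feasible policy with at most $24(q+1)\log_2(2+D/2)$ levels and cost at most $\big(1+\frac1{8q^2}\big)U^*$.*

*Proof.* Let $k_i\in\{1,2,4,\dots\}$ be the largest power of two not exceeding $d_i/4+1$. Let $a_i^-\le d_i/2<a_i^+$ be consecutive integer solutions of $qd_i+a\equiv0\pmod{k_i}$. Lemma 5.1 gives an orientation with
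$$qd_i+o_i\equiv-1,\ 0\ \text{ or }\ 1\pmod{k_i}.$$

Put $t=1/(2q+1)$. Apply Lemma 4.1 with $\theta_{ij}=t=-\theta_{ji}$ whenever an edge points from $i$ to $j$. Then
$$\ell_i=d_i+t(2o_i-d_i)=2t(qd_i+o_i),$$
and the resulting feasible policy has cost ratio
$$\frac1{\sqrt{1-t^2}}=\sqrt{1+\frac1{4q(q+1)}}\le1+\frac1{8q^2}.$$

If $k_i=k$, then $d_i<8k$, so $0\le qd_i+o_i<8k(q+1)$. Three residue classes modulo $k$ contain at most $24(q+1)$ integers in this range. There are at most $\log_2(2+D/2)$ possible values of $k$. ∎

### 5.2 Comparison with community policies

The following lower bounds are proved in Section 7.3.

**Proposition 5.3.** *Let $10\le m\le D/3$, with $m$ and $D$ integers, and put $g=\ln(D/m)/(L+1)$. Among unweighted networks with degrees at most $D$ and at most $D^4$ nodes:*

*i) there is one with $\displaystyle \frac{U_L}{U^*}\ge\Big(1-\frac5m\Big)\frac{\sinh g}{g}$;*

*ii) there is one with an equitable partition $\pi$ such that $\displaystyle \frac{U_L^\pi}{U^*}\ge\Big(1-\frac5m\Big)\frac{e^g-1}{g}$.*

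**Corollary 5.4.** *For large $N$ and $N^{-1/8}\le\varepsilon\le1$,*
$$L_u(N,\varepsilon)=\Theta(\varepsilon^{-1/2}\log N),\qquad L_c(N,\varepsilon)=\Theta(\varepsilon^{-1}\log N).$$

*Proof.* The first upper bound is Theorem 5.2 with $q=\lceil\varepsilon^{-1/2}\rceil$. For the second, round every degree up to a power of $1+\varepsilon$.

For the lower bounds, use Proposition 5.3 with $D=\lfloor N^{1/4}\rfloor$ and $m=\lceil10N^{1/8}\rceil$. Then $5/m\le\varepsilon/2$ and $\ln(D/m)=\Omega(\log N)$. Since $(1+\varepsilon)/(1-\varepsilon/2)\le1+3\varepsilon$, a ratio of at most $1+\varepsilon$ forces $g^2/6\le3\varepsilon$ in case i), and $g/2\le3\varepsilon$ in case ii). ∎

When the number of levels is proportional to $\ln D$, the worst ratios have exact limits.

**Theorem 5.5 (Limiting ratios).** *Let $D\to\infty$ and $(\ln D)/L\to h\in(0,\infty)$. Taking suprema over all unweighted networks with degrees at most $D$, and over their equitable partitions,*
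$$\sup\frac{U_L}{U^*}\longrightarrow\frac{\sinh h}h,\qquad\qquad\sup\frac{U_L^\pi}{U^*}\longrightarrow\frac{e^h-1}h .$$

*Proof.* The lower bounds follow from Proposition 5.3 with $m=\lceil\ln D\rceil$.

For the upper bounds, fix $h,\eta>0$. We construct policies with at most $(\ln D)/h+O_{h,\eta}(1)$ levels whose cost ratios are at most $(1+\eta)^2$ times the stated limits. This suffices: apply the construction with any $h'>h$, and then let $h'\downarrow h$ and $\eta\downarrow0$.

We use a randomly shifted geometric grid, a standard device in approximation algorithms [13]. Put $R=e^h$ and take $\xi$ uniform in $[0,1)$. Let $\alpha_i$ be the point of $\{R^{k+\xi}:k\in\mathbb Z\}$ with $\alpha_i\le d_i<R\alpha_i$. Then $\alpha_i=d_iR^{-s}$, with $s$ uniform in $[0,1)$.

The community policy $\delta_i=R\alpha_i$ is feasible and has at most $(\ln D)/h+2$ levels. Its expected cost is $U^*\int_0^1R^{1-s}\,ds=U^*(e^h-1)/h$, which proves the second limit.

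For the first limit, given $\xi$, choose $\gamma_i\in\{\alpha_i,R\alpha_i\}$ independently, so that $x_i=d_i/\gamma_i\in[1/R,R]$ has conditional mean $1$. Both values satisfy $\gamma_i=(1+R)\alpha_i-R\alpha_i^2/\gamma_i$. Hence
$$\mathbb E\gamma_i=d_i\int_0^1\big[(1+R)R^{-s}-R^{1-2s}\big]ds=d_i\,\frac{\sinh h}h .$$

Let $y_i=d_i^{-1}\sum_{j\sim i}x_j\in[1/R,R]$. By (1), any rates $\delta_i\ge\gamma_iy_i$ are feasible. Given $\xi$, the variable $y_i$ is independent of $\gamma_i$, with mean $1$ and variance at most $R^2/d_i$. Put $d_0=R^3/\eta^3$ and define the rates as follows.

- If $d_i\le d_0$, round $\gamma_iy_i\in[R^{-2},R^2d_0]$ up to a power of $1+\eta$. These nodes use $O_{h,\eta}(1)$ levels.
- If $d_i>d_0$, put $\delta_i=(1+\eta)\gamma_i$ when $y_i\le1+\eta$, and $\delta_i=(1+\eta)R\gamma_i$ otherwise. By Chebyshev's inequality, the second case has conditional probability at most $\eta/R$. These nodes use at most $(\ln D)/h+4$ levels.

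In both cases $\mathbb E\delta_i\le(1+\eta)^2\,\mathbb E\gamma_i$, so some outcome has the required cost. ∎

For example, as $D\to\infty$, guaranteeing a cost within $1\%$ of the optimum takes about $4.1\ln D$ levels. With community policies it takes about $50.3\ln D$.

## 6. Conclusions

We have determined the worst-case cost of limiting the number of curing rates, both for a fixed number of levels and for a prescribed accuracy. Two levels suit stars, but on other unweighted networks they lose a factor of order $N^{1/3}$. Logarithmically many levels are necessary and sufficient for a bounded loss. Treating the members of a community alike costs nothing when the rates are unrestricted, yet it multiplies the worst-case number of levels needed by a factor of order $\varepsilon^{-1/2}$.

All the statements concern the mean-field extinction criterion. We have not determined the exact order of the ratio for $1\ll L\ll\log N$, nor an analogue of Theorem 5.5 for weighted networks.

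## 7. Appendix

### 7.1 Proof of Proposition 3.1

Constants here depend only on $L$, and $\lg=\log_2$. Put $M=(L+1)p$, let $\|x\|$ be the distance from $x$ to $p\mathbb Z$, and define
$$\psi(i,j)=(1+\|i\|)^2(1+\|j\|)^2 .$$
A pair of nonnegative integers $(i,j)$ is *admissible* if $i+j+\lg\psi(i,j)\le M$. For each admissible pair take $\lfloor2^{M-i-j}/\psi(i,j)\rfloor$ disjoint copies of $K_{2^i,2^j}$. Connect all the copies with as few additional edges as possible.

Since $\sum_{0\le i,j\le M}1/\psi(i,j)=O(1)$, the network has $O(2^M)$ nodes and edges. The pair $(0,0)$ alone gives $2^M$ edges, so $2^M\le U^*=O(2^M)$.

Take a feasible policy with at most $L$ levels, and write its cost as $2^{M+p-C}$, so that $C\le p$. We must bound $C$ above by a constant, and may assume $C\ge0$. For each level $\delta$, call $1+\lg\delta$ a *mark*. We shall show that the marks of a cheap policy lie near $p,2p,\dots,Lp$, where $\psi$ is small and the constraints are strongest.

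*Step 1: the constraint from one pair.* For each admissible $(i,j)$, writing $\psi=\psi(i,j)$, there are marks $\sigma,\sigma'$ with
$$\sigma\le i+p-C+3+\lg\psi,\qquad\sigma'\le j+p-C+3+\lg\psi,\qquad\sigma+\sigma'\ge i+j. \tag{2}$$

Indeed, there are at least $2^{M-i-j-1}/\psi$ copies of $K_{2^i,2^j}$, so one of them costs at most $2^{i+j+p-C+1}\psi$. On its side of size $2^j$, at least half of the nodes have rate at most $2^{i+p-C+2}\psi$. Let $\delta$ be the largest rate among these nodes, and define $\delta'$ in the same way on the other side. By (N2), $\delta\delta'\ge2^{i+j-2}$, which gives (2).

*Step 2: a constraint for real pairs.* Let $E$ be the maximum of $\|\sigma\|$ over the marks, and let $\tau>4$ solve
$$\tau=4+4\lg(3E+C+\tau+3). \tag{3}$$
As $E,C\le p$, we have $\tau=O(\log p)$. Put $\rho=p-C+\tau$ and $M'=M-\tau$. For large $p$ we have $L\rho<M'$.

For $x\ge0$ let $f(x)$ be the largest mark not exceeding $x+\rho$. By (2) for the pair $(0,0)$, there is a mark in $[0,\rho]$, so $f$ is defined and nonnegative. We claim that
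$$f(x)+f(y)\ge x+y\qquad\text{whenever }x,y\ge0\text{ and }x+y\le M'. \tag{4}$$

Suppose that this fails for $x,y$. Let $\sigma_x>x+\rho$ and $\sigma_y>y+\rho$ be the marks following $f(x)$ and $f(y)$, with value $\infty$ if there is none. Put
$$S=\lfloor f(x)+f(y)\rfloor+1,\qquad i=\min(S,\lceil\sigma_x-\rho\rceil),\qquad j=S-i .$$
Then $i,j\ge0$, $S<x+y+1$ and $i<\sigma_x-\rho+1$. Either $j=0$ or $i>x$, so $j<y+1<\sigma_y-\rho+1$.

Moreover $\|S\|\le2E+1$, and if $i\ne S$ then $\|i\|\le E+C+\tau+1$. Thus $\|i\|$ and $\|j\|$ are at most $3E+C+\tau+2$, and (3) gives $\lg\psi(i,j)\le\tau-4$. In particular, $(i,j)$ is admissible.

The marks in (2) now satisfy $\sigma\le i+\rho-1<\sigma_x$, and likewise $\sigma'<\sigma_y$. Hence $S\le\sigma+\sigma'\le f(x)+f(y)<S$. This contradiction proves (4).

*Step 3: all the levels are needed.* Let $\sigma_1=f(0)<\sigma_2<\dots<\sigma_n$, with $n\le L$, be the marks from $f(0)$ upwards. Put
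$$u_k=k\rho-\sigma_k,\qquad v_k=u_{k+1}-u_k,\qquad z=(L+1)\rho-M'=(L+2)\tau-(L+1)C .$$
For $1\le k,l<n$ we have
$$\sigma_k+\sigma_l<M'\quad\Longrightarrow\quad v_k+v_l\ge0. \tag{5}$$
Otherwise the positive numbers $\sigma_{k+1}-\rho$ and $\sigma_{l+1}-\rho$ would have sum greater than $\sigma_k+\sigma_l$. We could then choose $0\le x<\sigma_{k+1}-\rho$ and $0\le y<\sigma_{l+1}-\rho$ with $\sigma_k+\sigma_l<x+y\le M'$, contradicting (4).

We have $u_1\ge0$. Suppose that $u_1,\dots,u_{t-1}\ge0$, where $2\le t\le n$. Then $\sigma_k+\sigma_{t-k}\le t\rho<M'$ for $1\le k<t$, and summing (5) over these pairs gives $u_t\ge u_1$. By induction, all $u_k$ are nonnegative.

Now (4), with $x=0$ and $y=M'$, gives
$$(n+1)\rho\ge\sigma_1+\sigma_n\ge M'>L\rho .$$
So $n=L$, the $\sigma_k$ are all the marks, and $u_1+u_L\le z$. In particular $z\ge0$, and therefore $C\le2\tau$. Also, the hypothesis of (5) holds whenever $k+l\le L$.

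*Step 4: the marks are close to multiples of $p$.* We show that $u_k\le3Lz$ for all $k$. For $L\le2$ this follows from $u_1+u_L\le z$, so let $L\ge3$.

For $3\le t\le L-1$, summing (5) over the pairs $(k,t+1-k)$ with $2\le k\le t-1$ gives $u_t\ge u_2$. If $u_2>z$, it follows that $\sigma_k+\sigma_{L+1-k}<M'$ for $2\le k\le L-1$. The same summation then applies to $t=L$ and gives $u_L\ge u_2>z$, which is false. Hence $v_1\le u_2\le z$.

The numbers $v_k+v_{L-k}$, for $1\le k<L$, are nonnegative and have sum $2(u_L-u_1)\le2z$. Also $v_1+v_{L-k}\ge0$. Thus
$$v_k\le2z-v_{L-k}\le2z+v_1\le3z,$$
which proves $u_k\le3Lz$.

Since $z\le(L+2)\tau$ and $0\le C\le2\tau$, we obtain
$$E\le\max_k|\sigma_k-kp|\le3Lz+L|\tau-C|=O(\tau).$$
Equation (3) now gives $\tau\le4\lg\tau+O(1)$. Hence $\tau=O(1)$, and so $C=O(1)$. ∎

### 7.2 Proof of Lemma 5.1

Choose an orientation and targets $a_i\in\{a_i^-,a_i^+\}$ minimizing $\Phi=\sum_ie_i^2$, where $e_i=o_i-a_i$. Reversing all edges and replacing each possible target $a$ by $d_i-a$ preserves the hypotheses and negates every $e_i$. It therefore suffices to show that every minimizer has $e_i\ge-1$ for all $i$.

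Suppose that $e_v\le-2$. Let $S$ be the set of nodes, including $v$, from which a directed path leads to $v$. Reversing a path from $u\ne v$ to $v$ changes $\Phi$ by $2(e_v-e_u+1)$. By minimality, $e_u\le-1$ throughout $S$.

No edge enters $S$ from outside, so the in-degrees in $S$ sum to the number of edges inside $S$. Hence some $u\in S$ has at least $d_u-o_u$ out-neighbours in $S$. In particular $o_u\ge d_u/2\ge a_u^-$. Since $o_u\le a_u^+-1\le a_u^-+d_u/4\le3d_u/4$, we get
$$0\le o_u-a_u^-\le d_u/4\le d_u-o_u .$$

Reverse $o_u-a_u^-$ of the edges from $u$ into $S$, and give $u$ the target $a_u^-$. The error at $u$ becomes zero, and every other affected error is a negative integer that increases by one. Thus $\Phi$ decreases, a contradiction. ∎

### 7.3 Proof of Proposition 5.3

Put $T=\ln(D/m)\ge1$. For sums over the integers $m<n\le D$, we have $T-1/m\le\sum1/n\le T$ and $\sum1/n^2\le1/m$.

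If $F\ge0$ is unimodal on an interval, its sum over the integers of that interval satisfies
$$\sum_nF(n)\ge\int F-\sup F. \tag{6}$$
Indeed, each superlevel set is an interval, and the number of integers in it is at least its length minus one.

*i)* For $m<n\le D$, take $\lceil D^4/n^3\rceil\le(1+1/D)D^4/n^3$ copies of $K_n$. Connect all copies in a chain by pairwise disjoint edges. Degrees in a copy of $K_n$ are at most $n$. There are at most $2D^4/m\le D^4$ nodes, and $U^*\le(1+1/D)D^4T$.

For a feasible policy with at most $L$ levels, the numbers $\delta_i+1$ cut $(m,D]$ into at most $L+1$ intervals $(\alpha,\alpha']$. Their logarithmic lengths $s=\ln(\alpha'/\alpha)$ sum to $T$. For each such interval and each node, $(\delta_i+1-\alpha)(\delta_i+1-\alpha')\ge0$, that is,
$$\delta_i+1\ge\alpha+\alpha'-\frac{\alpha\alpha'}{\delta_i+1}.$$
Sum this over a copy of $K_n$ with $n\in(\alpha,\alpha']$ and use (N3). The copy costs at least
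$$n(n-1)+(n-\alpha)(\alpha'-n). \tag{7}$$

The function $F(x)=(x-\alpha)(\alpha'-x)/x^3$ is unimodal on the interval, because $x^4F'(x)$ is a quadratic that is positive at $\alpha$ and negative at $\alpha'$. Its integral is $\sinh s-s$, and
$$\sup F\le\frac{\alpha'-\alpha}{\alpha^2}\le\frac{e^s-1}m\le\frac{2\sinh s}m .$$
By (6), and since $\sum\sinh s\ge T\ge1$,
$$\frac{U(\Delta)}{D^4}\ge T-\frac2m+\sum\Big[\Big(1-\frac2m\Big)\sinh s-s\Big]\ge\Big(1-\frac4m\Big)\sum\sinh s .$$
By convexity, $\sum\sinh s\ge(L+1)\sinh g=T\sinh(g)/g$. Dividing by the bound on $U^*$ proves i).

*ii)* For $m<n\le D$, take $\lceil D^3/n^2\rceil$ cells, each an $(n-2)$-regular connected circulant graph on $2D$ nodes. Arrange all cells in a row and join consecutive cells by perfect matchings. The cells form an equitable partition. Degrees are at most $D$, there are at most $4D^4/m\le D^4$ nodes, and $U^*\le2(1+1/D)D^4T$.

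For a feasible community policy with at most $L$ levels, cut $(m,D]$ at the numbers $\delta_i+2$. By (N4), a cell with parameter $n\in(\alpha,\alpha']$ has a rate $\delta$ with $\delta+2\ge n$. Hence $\delta+2\ge\alpha'$, and $\delta\ge(1-2/m)\alpha'$.

Write $\alpha'/n^2=1/n+F(n)$, where now $F(x)=(\alpha'-x)/x^2$. This function decreases on the interval, has integral $e^s-1-s$, and is at most $(e^s-1)/m$. By (6),
$$\frac{U(\Delta)}{2D^4}\ge\Big(1-\frac2m\Big)\Big(T-\frac1m+\sum\Big[\Big(1-\frac1m\Big)(e^s-1)-s\Big]\Big)\ge\Big(1-\frac2m\Big)^2\sum(e^s-1).$$
Convexity gives $\sum(e^s-1)\ge T(e^g-1)/g$, and ii) follows. ∎

### 7.4 Examples

**1. Two levels can be far from optimal.** Take a star with $k^3$ leaves, and join its centre to every node of $k$ disjoint cliques $K_{k+1}$. Then $N\sim k^3$ and $U^*\sim3k^3$. There are only three distinct degrees, so $U_3=U^*$.

Every feasible policy with rates $\delta_0\le\delta_1$ costs at least $k^4/2$. This is clear if $\delta_0\ge k/2$. Otherwise (N3) shows that $\delta_1\ge k$, and that more than $k^2/2$ clique nodes have rate $\delta_1$. If at least half of the leaves have rate $\delta_1$, we are done. If not, (N2) gives $\delta_0\delta_1\ge k^3/2$, so $\delta_1>k^2$ and the cliques cost more than $k^4/2$. Hence $U_2/U^*\ge(1/6-o(1))N^{1/3}$.

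**2. Splitting a community.** Suppose that the rates $9$ and $14$ are available on $K_{12}$, whose unrestricted optimum costs $132$. Uniform treatment must use the rate $14$ and costs $168$. Giving each rate to six nodes is feasible, by (1) with $x_i=1/(\delta_i+1)$, because $6/10+6/15=1$. This costs $138$, which attains (7).

## References

[1] C. Borgs, J. Chayes, A. Ganesh and A. Saberi. How to distribute antidote to control epidemics. *Random Structures & Algorithms*, 37(2):204–222, 2010.

[2] P. Van Mieghem, J. Omic and R. Kooij. Virus spread in networks. *IEEE/ACM Transactions on Networking*, 17(1):1–14, 2009.

[3] P. Van Mieghem and J. Omic. In-homogeneous virus spread in networks. arXiv:1306.2588, 2013.

[4] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie and G. Pappas. Optimal vaccine allocation to control epidemic outbreaks in arbitrary networks. arXiv:1303.3984, 2013.

[5] V. S. Mai, A. Battou and K. Mills. Distributed algorithm for suppressing epidemic spread in networks. *IEEE Control Systems Letters*, 2(3), 2018.

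[6] Q. Ma, Y.-Y. Liu and A. Olshevsky. Optimal lockdown for pandemic control. arXiv:2010.12923, 2020.

[7] R. Ofir, F. Bullo and M. Margaliot. Minimum effort decentralized control design for contracting network systems. arXiv:2203.10392, 2022.

[8] S. Ottaviano, F. De Pellegrini, S. Bonaccorsi and P. Van Mieghem. Optimal curing policy for epidemic spreading over a community network with heterogeneous population. arXiv:1602.04679, 2016.

[9] A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences*, 28:221–236, 1976.

[10] E. G. Boman, D. Chen, O. Parekh and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405:239–248, 2005.

[11] H. Rohrbach. Ein Beitrag zur additiven Zahlentheorie. *Mathematische Zeitschrift*, 42:1–30, 1937.

[12] L. Addario-Berry, K. Dalal and B. A. Reed. Degree constrained subgraphs. *Discrete Applied Mathematics*, 156:1168–1174, 2008.

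[13] M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82:111–124, 1998.
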